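\documentclass[11pt]{article}
\usepackage{fullpage,microtype,booktabs,natbib,algorithm,algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}

\title{\textbf{The Power of Two Samples in Stochastic Proximal Point Methods:\\ Optimal Rates under Similarity without Smoothness}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the sampled losses have similar Hessians, the stochastic proximal point method (SPPM) converges without any smoothness assumption. Its known complexity, however, is quadratic in the similarity constant $\delta$, whereas that of stochastic gradient descent is linear in the smoothness constant. We show that a second sample per step removes this loss. For convex losses that are almost surely $\delta$-similar, share a minimizer, and have a $\mu$-strongly convex mean, SPPM needs order $\delta^2/\mu^2$ steps to halve the error, whatever its stepsizes. With batches of two, it needs order $\delta/\mu$. In the general convex setting without interpolation, we prove that the minimax objective error from $n$ samples is $\Theta(\delta R^2/n+\sigma_*R/\sqrt n)$, and that minibatch SPPM attains it. Here $R$ is the initial distance to a solution and $\sigma_*^2$ is the gradient variance at that solution only. This is the classical rate for smooth losses with smoothness replaced by similarity. The proofs rest on a new generalization inequality that holds for every estimator built from at least two samples and fails for one.
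\end{abstract}

\tableofcontents

\section{Introduction}

We study the \textbf{stochastic convex optimization} problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\big\{f(x):=\E_{\xi\sim\mathcal D}[f_\xi(x)]\big\},
\end{equation}
where the losses $f_\xi$ are convex and $\mathcal D$ is known only through independent samples. Let $x_*$ be a solution, $R$ a bound on its distance from the starting point, and $\sigma_*^2$ the variance of the stochastic gradient at $x_*$.

For $L$-\textbf{smooth} losses, stochastic gradient descent (SGD) with $n$ samples has objective error
\begin{equation}\label{eq:sgd}
\mathcal O\left(\frac{LR^2}{n}+\frac{\sigma_*R}{\sqrt n}\right),
\end{equation}
see \citet{srebro2010} and \citet{garrigos2023}. If $f$ is $\mu$-strongly convex and $\sigma_*=0$ (the \textbf{interpolation} regime), SGD halves its error every $\mathcal O(L/\mu)$ samples \citep{needell2016}.

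\textbf{Similarity} asks only that the differences $f_\xi-f$ be $\delta$-smooth. The losses may then share arbitrarily large curvature, kinks, and constraints. The \textbf{stochastic proximal point method (SPPM)} suits this assumption, because it treats each loss implicitly. \citet{tovmasyan2025} proved that, under an expected form of similarity and with no smoothness, SPPM with stepsize $\gamma\le\mu/(4\delta^2)$ converges linearly to a neighborhood of $x_*$. They left the general convex setting open.

Their stepsize restriction leads to the condition number $\delta^2/\mu^2$. For smooth losses, this is worse than $L/\mu$ as soon as $\delta>\sqrt{L\mu}$, although one can always take $\delta\le L$. It is therefore natural to ask whether similarity is a full substitute for smoothness:
\begin{quote}
\emph{Do the rates of smooth stochastic optimization remain valid with $L$ replaced by $\delta$?}
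\end{quote}
As with smoothness in \eqref{eq:sgd}, the bound $\delta$ has to hold for almost every sample. A mean-square bound is not enough for any algorithm (Theorem~\ref{thm:lower}). Under almost sure similarity, the answer is no for SPPM with one sample per step and yes for its minibatch version.

We make the following \textbf{contributions}.
\begin{itemize}
\item \textbf{A generalization inequality under similarity} (Section~\ref{sec:gen}). For any estimator that uses at least two samples, we bound the population error by the centered training loss and $\delta$ times the variance of the estimator, up to a logarithmic factor.

\item \textbf{A quadratic speedup from a second sample} (Section~\ref{sec:sc}). With batches of two and a strongly convex mean, SPPM converges to a neighborhood of $x_*$ for every stepsize, and its condition number is $\delta/\mu$ once $\gamma\gtrsim1/\delta$. An iteration can be carried out with one single-sample prox and a few gradients. If the similarity constant is random with a bounded $q$-th moment, the same method attains the optimal exponent $q/(q-1)$.

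\item \textbf{The minimax rate in the general convex setting} (Section~\ref{sec:cvx}). Batches of two and a constant stepsize give \eqref{eq:sgd} with $\delta$ in place of $L$, up to one logarithm. Polylogarithmic batches and decreasing stepsizes remove the logarithm. This is our main result. To our knowledge, earlier analyses give only $\delta R^2/\sqrt n$ for the first term.

\item \textbf{Lower bounds} (Section~\ref{sec:lower}). No choice of stepsizes or averaging gives single-sample SPPM these rates, and no algorithm improves on them.
\end{itemize}
Table~\ref{tab:rates} summarizes the interpolation regime.

\begin{table}[ht]
\centering
\caption{Sample complexity for $\sigma_*=0$ and $\delta\ge2\mu$. Accuracy $\varepsilon$ refers to the squared distance in the middle column and to the objective in the last column.}\label{tab:rates}
\medskip
\begin{tabular}{lcc}
\toprule
 & Strongly convex mean & General convex\\
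\midrule
SPPM, one sample per step & $\Theta\big(\frac{\delta^2}{\mu^2}\log\frac{R^2}{\varepsilon}\big)$ & $\Omega\big(\frac{\delta^2R^4}{\varepsilon^2}\big)$\\[3pt]
SPPM, two samples per step & $\mathcal O\big(\frac{\delta}{\mu}\log\frac{R^2}{\varepsilon}\big)$ & $\mathcal O\big(\frac{\delta R^2}{\varepsilon}\log\frac{\delta R^2}{\varepsilon}\big)$\\[3pt]
SPPM in phases & $\mathcal O\big(\frac{\delta}{\mu}\log\frac{R^2}{\varepsilon}\big)$ & $\mathcal O\big(\frac{\delta R^2}{\varepsilon}\big)$\\[3pt]
Any algorithm & $\Omega\big(\frac{\delta}{\mu}\log\frac{R^2}{\varepsilon}\big)$ & $\Omega\big(\frac{\delta R^2}{\varepsilon}\big)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

All random functions and all rules for choosing points are taken to be measurable.

\begin{assumption}[Convexity]\label{as:cvx}
The function $f:\R^d\to\R\cup\{+\infty\}$ is proper, closed and convex, and has a minimizer $x_*$. Almost every $f_\xi$ is convex.
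\end{assumption}

\begin{assumption}[Similarity]\label{as:sim}
We have $f_\xi=f+r_\xi$, where $r_\xi:\R^d\to\R$ is differentiable, $\E[r_\xi(x)]=0$ for every $x$, and almost surely
\[
\|\nabla r_\xi(x)-\nabla r_\xi(y)\|\le\delta\|x-y\|\qquad\forall x,y\in\R^d.
\]
\end{assumption}

For twice differentiable losses, this is the usual condition $\|\nabla^2f_\xi-\nabla^2f\|\le\delta$. For differentiable losses, it implies the Star Similarity assumption used by \citet{tovmasyan2025}, and it is strictly stronger.

\begin{assumption}[Variance at the optimum]\label{as:var}
We have $\E\|\nabla r_\xi(x_*)\|^2\le\sigma_*^2$.
\end{assumption}

In the differentiable case, $\nabla r_\xi(x_*)=\nabla f_\xi(x_*)$. The last assumption is used only where stated, and it concerns the mean alone.

\begin{assumption}[Strong convexity of $f$]\label{as:sc}
The function $f-\frac\mu2\|\cdot\|^2$ is convex for some $\mu>0$.
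\end{assumption}

The following example shows why the smooth theory does not carry over. For $\theta\in(0,\frac12]$, draw one of the two functions
\begin{equation}\label{eq:example}
f_\pm(s,t)=\frac{\delta}{2\theta}(\theta s\pm t)^2,\qquad (s,t)\in\R^2,
\end{equation}
with equal probabilities. Here $r_\pm(s,t)=\pm\delta st$, so all four assumptions hold with $x_*=0$, $\sigma_*=0$ and $\mu=\delta\theta$. An analysis modeled on SGD would need the cocoercivity bound $\E\|\nabla r_\xi(x)\|^2\le C\delta(f(x)-f(x_*))$. At $x=(1,0)$, this forces $C\ge2\delta/\mu$. Nor can the large curvature be moved into a common convex regularizer, since no nonzero positive semidefinite matrix lies below both Hessians.

\subsection{The Minibatch Stochastic Proximal Point Method}

We write $\prox_{\psi}(x):=\operatorname{argmin}_z\{\psi(z)+\frac12\|z-x\|^2\}$. For a batch $S=(\xi_1,\dots,\xi_m)$, the subscript $S$ denotes the batch average, as in $f_S:=\frac1m\sum_if_{\xi_i}$. The exact method is
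\begin{equation}\label{eq:exact}
x_{k+1}=\prox_{\gamma f_{S_k}}(x_k).
\end{equation}
We analyze it together with an inexact version, Algorithm~\ref{alg:sppm}, which uses the relative error criterion of \citet{solodov1999}. The exact method is the case where the left-hand side of \eqref{eq:criterion} vanishes, so that $u_k=x_{k+1}$.

\begin{algorithm}[ht]
\caption{Minibatch SPPM, exact or inexact}\label{alg:sppm}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} stepsize $\gamma>0$, batch size $m$, starting point $x_0$
\FOR{$k=0,1,\dots,T-1$}
\STATE Draw a batch $S_k$ of $m$ independent samples from $\mathcal D$
\STATE Find $u_k$ and $v_k\in\partial f_{S_k}(u_k)$ such that
\begin{equation}\label{eq:criterion}
\|u_k-x_k+\gamma v_k\|\le\tfrac12\|u_k-x_k\|
\end{equation}
\STATE $x_{k+1}:=x_k-\gamma v_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}[One single-sample prox is enough]\label{rem:oneprox}
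Let $m=2$ and $\gamma\delta\le\frac12$. Put $h:=(r_{\xi_2}-r_{\xi_1})/2$, so that $f_{S_k}=f_{\xi_1}+h$. For real-valued losses, $h=(f_{\xi_2}-f_{\xi_1})/2$. Take the forward--backward--forward step of \citet{tseng2000}:
\[
u_k=\prox_{\gamma f_{\xi_1}}\big(x_k-\gamma\nabla h(x_k)\big),\qquad
x_{k+1}=u_k-\gamma\big(\nabla h(u_k)-\nabla h(x_k)\big).
\]
Then $v_k:=(x_k-x_{k+1})/\gamma$ belongs to $\partial f_{\xi_1}(u_k)+\nabla h(u_k)=\partial f_{S_k}(u_k)$. Since $\nabla h$ is $\delta$-Lipschitz, \eqref{eq:criterion} holds. The two-sample speedup therefore does not require the prox of a sum.
\end{remark}

\section{Related work}

SPPM has been studied for its stability and its tolerance to large stepsizes \citep{bertsekas2011,asi2019}. Minibatch versions have been analyzed under Lipschitz or smoothness conditions \citep{wang2017,asi2020,yuan2023}, and last-iterate guarantees in the convex case appear in \citet{vaidyan2026} and \citet{cesari2026}. \citet{richtarik2024} dispense with smoothness when the individual losses are strongly convex. Our starting point is \citet{tovmasyan2025}, who require strong convexity only of the mean. We take from them the device of following the conditional mean of the proximal point.

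Hessian similarity is a standard assumption in distributed optimization \citep{shamir2014,kovalev2022,khaled2023,lin2023,tovmasyan2026}. The fast rates in those works concern finite sums and use gradients of all clients, which are not available in \eqref{eq:problem}. The step in Remark~\ref{rem:oneprox} is close to the sliding method of \citet{kovalev2022}.

Two earlier results on \eqref{eq:problem} are closest to ours. \citet{woodworth2023} use a fixed proxy that is $\delta$-similar to $f$ and obtain the rate $\delta R^2/n+\sigma R/\sqrt n$, where $\sigma^2$ bounds the gradient variance \emph{everywhere}. Within distance $R$ of $x_*$, our assumptions give only $\sigma\le\sigma_*+\delta R$. Their rate then has a term $\delta R^2/\sqrt n$, even under interpolation.

\citet{dragomir2021} analyze Bregman SGD. For twice differentiable losses, their Theorem~1 with the reference function $f_{\xi_0}+\delta\|\cdot\|^2$ already yields the condition number $\delta/\mu$ in the strongly convex case. That method keeps one loss as a permanent preconditioner. What is new in Section~\ref{sec:sc} is that SPPM itself, which discards each batch after one step, has this condition number exactly when $m\ge2$. In the general convex case, their Theorem~2 controls the Bregman divergence $D_f(x_*,x_k)$. This quantity can vanish far from the solution set, and it does not bound the objective error. Section~\ref{sec:cvx} bounds the objective error itself.

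Our generalization inequality is related to algorithmic stability \citep{bousquet2002}, especially the on-average form of \citet{lei2020}. Their $1/n$ rates, like those of \citet{srebro2010}, \citet{woodworth2021} and \citet{novoselov2026}, depend on the smoothness of the sampled losses. The phases in Section~\ref{sec:cvx} follow the pattern of iterative localization \citep{feldman2020}.

\section{A New Generalization Inequality}\label{sec:gen}

Define the \emph{centered losses}
\begin{equation}\label{eq:centered}
g_\xi(x):=f_\xi(x)-f_\xi(x_*)-\langle\nabla r_\xi(x_*),x-x_*\rangle .
\end{equation}
They are convex and nonnegative, they vanish at $x_*$, and their mean is $g:=f-f(x_*)$; see Appendix~\ref{app:lemmas}. For an estimator $u=u(\xi_1,\dots,\xi_m)$, let
\begin{equation}\label{eq:AV}
A:=\E[g_S(u)],\qquad y:=\E[u],\qquad V:=\E\|u-y\|^2
\end{equation}
be its centered training loss, its mean, and its variance.

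\begin{theorem}\label{thm:gen}
Let Assumptions~\ref{as:cvx} (Convexity), \ref{as:sim} (Similarity) and \ref{as:var} (Variance) hold, and let $m\ge2$. Let $u$ be any square-integrable estimator with $A<\infty$. Then, for every integer $M\ge1$,
\begin{equation}\label{eq:gen}
\E[f(u)]-f(x_*)\le\Big(3+\frac{12M}{m}\Big)\Big(A+\frac{\delta V}{2}\Big)+2^{-M}\delta\,\E\|u-x_*\|^2 .
\end{equation}
If Assumption~\ref{as:sc} also holds, then
\begin{equation}\label{eq:gensc}
\mu\|y-x_*\|^2\le24A+\frac{12\delta V}{m}.
\end{equation}
\end{theorem}

Both inequalities fail for $m=1$. In example \eqref{eq:example}, let $u$ be the projection of $(1,0)$ onto the line where the sampled loss vanishes. Then $A=0$ and $\delta V\le\delta\theta^2$, while both left-hand sides are of order $\delta\theta$.

The role of the second sample has a geometric explanation. Let $u$ be computed from $(\xi_1,\xi_2)$, and let $u'$ be computed from $\xi_1$ and an independent copy of $\xi_2$. If the training loss is small, then $g_{\xi_1}$ is small on the whole triangle with vertices $x_*,u,u'$. By similarity, $g_{\xi_2}$ is almost affine on each segment of this triangle parallel to $[u,u']$. A convex function that is almost affine on parallel segments has almost the same slope on neighboring ones. We can therefore slide the segment toward $x_*$, where the slopes of the two losses agree. It follows that $g_{\xi_2}(u')$ is small, and this is a loss on a sample that $u'$ has not seen. The factor $M$ counts the scales crossed while sliding.

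\section{Convergence Results under Strong Convexity}\label{sec:sc}

The quantities $A$ and $V$ are exactly those that a proximal step controls. Let $\E_k$ denote expectation conditional on the history before $S_k$ is drawn. Define $A_k,y_k,V_k$ by \eqref{eq:AV} for $u_k$ under $\E_k$, and put
\[
W_k:=\E_k\|u_k-x_k\|^2=V_k+\|y_k-x_k\|^2 .
\]

\begin{lemma}\label{lem:step}
Let Assumptions~\ref{as:cvx}--\ref{as:var} hold. For every $z\in\operatorname{dom}f$ determined by the history,
\begin{equation}\label{eq:step}
2\gamma A_k+\frac{W_k}{2}\le2\gamma g(z)+\|x_k-z\|^2-\E_k\|x_{k+1}-z\|^2+\frac{4\gamma^2\sigma_*^2}{m}.
\end{equation}
\end{lemma}

Combining the lemma with \eqref{eq:gensc} gives a contraction with no restriction on the stepsize.

\begin{theorem}\label{thm:sc}
Let Assumptions~\ref{as:cvx} (Convexity), \ref{as:sim} (Similarity), \ref{as:var} (Variance) and \ref{as:sc} (Strong convexity of $f$) hold. For any $m\ge2$ and $\gamma>0$, Algorithm~\ref{alg:sppm} satisfies, for every $k\ge0$,
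\begin{equation}\label{eq:sc}
\E\|x_k-x_*\|^2\le\Big(1-\frac1K\Big)^k\|x_0-x_*\|^2+\frac{4K\gamma^2\sigma_*^2}{m},
\end{equation}
where $K:=\max\big\{\frac{24}{\gamma\mu},\,4+\frac{48\delta}{m\mu}\big\}$.
\end{theorem}

For $m=2$ and $\gamma=\min\{\frac1{2(\delta+\mu)},\frac{\mu\varepsilon}{96\sigma_*^2}\}$, the expected squared distance is at most $\varepsilon$ after
\[
\mathcal O\left(\Big(1+\frac\delta\mu+\frac{\sigma_*^2}{\mu^2\varepsilon}\Big)\log\frac{2R^2}{\varepsilon}\right)
\]
samples, and Remark~\ref{rem:oneprox} applies. Under interpolation, every $\gamma\ge1/(2\delta)$ gives $K=\mathcal O(1+\delta/\mu)$. Note that no batch function $f_S$ needs to be strongly convex.

The method also handles losses that are similar only on average, with no modification.

\begin{theorem}\label{thm:moment}
In Theorem~\ref{thm:sc}, let $m=2$ and replace $\delta$ in Assumption~\ref{as:sim} by an integrable random variable $\delta_\xi$. Let $\Delta\ge\mu$ satisfy $\E[\delta_\xi\mathbf 1\{\delta_\xi>\Delta\}]\le\mu/4$. Then \eqref{eq:sc} holds with $K:=\max\big\{\frac{72}{\gamma\mu},\frac{104\Delta}{\mu}\big\}$. In particular, if $\E[\delta_\xi^q]\le\delta_q^q$ for some $q>1$ and $\delta_q\ge\mu$, one can take
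\[
\Delta/\mu=4^{1/(q-1)}(\delta_q/\mu)^{q/(q-1)}.
\]
\end{theorem}

The exponent equals $2$ for $q=2$, as in \citet{tovmasyan2025}, and decreases to $1$ as $q\to\infty$. It is optimal for every $q>1$ by Theorem~\ref{thm:lower}.

\section{Convergence Results in the General Convex Setting}\label{sec:cvx}

We now drop Assumption~\ref{as:sc} and bound the objective error. We begin with a constant stepsize.

\begin{theorem}\label{thm:cvx}
Let Assumptions~\ref{as:cvx} (Convexity), \ref{as:sim} (Similarity) and \ref{as:var} (Variance) hold, and let $\|x_0-x_*\|\le R$. For any $m\ge2$, $\gamma>0$ and $T\ge1$, the average $\bar u:=\frac1T\sum_{k<T}u_k$ in Algorithm~\ref{alg:sppm} satisfies
\[
\E[f(\bar u)]-f(x_*)\le\Big(4+\frac{12M}{m}\Big)\max\Big\{\frac1{2\gamma},\delta\Big\}\Big(\frac{R^2}{T}+\frac{4\gamma^2\sigma_*^2}{m}\Big),
\qquad M:=\lceil\log_2(2T)\rceil .
\]
For $\gamma=\min\big\{\frac1{2\delta},\frac{R\sqrt m}{2\sigma_*\sqrt T}\big\}$, the right-hand side is at most
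\[
\Big(8+\frac{24M}{m}\Big)\Big(\frac{\delta R^2}{T}+\frac{\sigma_*R}{\sqrt{mT}}\Big).
\]
\end{theorem}

With $n=mT$ samples, the choice $m=2$ loses a logarithm on both terms, and $m=\max\{2,M\}$ loses it only on the first.

The logarithm has two sources, one at each end of the segment from $x_*$ to $u_k$. A large batch removes the loss near $x_*$. The loss near $u_k$ is avoided if we only seek a good point slightly closer to $x_*$ than $y_k$. We cannot compute that point, but it can serve as a nearby comparison point for a new run with a smaller stepsize. Algorithm~\ref{alg:phases} repeats this idea.

\begin{algorithm}[ht]
\caption{Minibatch SPPM in phases}\label{alg:phases}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $\delta,\sigma_*\ge0$, $R,\varepsilon>0$, starting point $w_0$
\STATE $\kappa:=2+\delta R^2/\varepsilon$; let $J$ be the least positive integer with $2^J\ge\log_2\kappa$; $m:=8^J$
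\STATE Let $n$ be the least multiple of $32^J$ with $n\ge\kappa+\sigma_*^2R^2/\varepsilon^2$; $\eta:=R^2/(\varepsilon n)$
\FOR{$\ell=1,\dots,J$}
\STATE $\gamma_\ell:=8^{-\ell}m\eta$, \quad $T_\ell:=2^{-\ell}n/m$
\STATE From $w_{\ell-1}$, take $T_\ell$ exact steps \eqref{eq:exact} with stepsize $\gamma_\ell$ and batch size $m$
\STATE Let $w_\ell$ be the average of the $T_\ell$ new iterates
\ENDFOR
\STATE \textbf{Output:} $w_J$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main result]\label{thm:main}
Let Assumptions~\ref{as:cvx} (Convexity), \ref{as:sim} (Similarity) and \ref{as:var} (Variance) hold. Let $w_0$ be independent of the samples, with $\E\|w_0-x_*\|^2\le R^2$. Then Algorithm~\ref{alg:phases} uses
\[
\mathcal O\left(1+\frac{\delta R^2}{\varepsilon}+\frac{\sigma_*^2R^2}{\varepsilon^2}\right)
\]
samples and satisfies $\E[f(w_J)]-f(x_*)\le C\varepsilon$. Both $C$ and the constant in $\mathcal O(\cdot)$ are absolute.
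\end{theorem}

Running the algorithm with $\varepsilon/C$ gives accuracy $\varepsilon$. The bound involves no smoothness constant, no Lipschitz constant, no initial objective gap, and no dimension, even inside a logarithm. We have not optimized $C$, and the value given by the proof is large.

Restarting gives the corresponding objective guarantee under strong convexity.

\begin{corollary}\label{cor:restart}
If Assumption~\ref{as:sc} also holds and $\varepsilon\le\mu R^2/4$, then restarts of Algorithm~\ref{alg:phases} reach expected objective error $\varepsilon$ with
\[
\mathcal O\left(\Big(1+\frac\delta\mu\Big)\log\frac{\mu R^2}{\varepsilon}+\frac{\sigma_*^2}{\mu\varepsilon}\right)
\]
samples.
\end{corollary}

\section{Lower Bounds}\label{sec:lower}

The first bound shows that the quadratic dependence for $m=1$ is a property of the method. It holds for every realization of the samples.

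\begin{theorem}\label{thm:one}
Consider example \eqref{eq:example} with $x_0=(R,0)$. Let $\mathcal C_0=\{x_0\}$. Let $\mathcal C_{k+1}$ be the convex hull of $\mathcal C_k$ and of all points $\prox_{\gamma f_\pm}(x)$ with $x\in\mathcal C_k$ and $\gamma>0$. For every $k\ge1$ and $x\in\mathcal C_k$:
\begin{enumerate}
\item[(a)] if $\theta=\mu/\delta\le\frac12$, then $\|x-x_*\|^2\ge(1-2\mu^2/\delta^2)^{2k}R^2$;
\item[(b)] if $\theta=1/(2\sqrt k)$, then $f(x)-f(x_*)\ge\delta R^2/(16\sqrt k)$.
\end{enumerate}
\end{theorem}

This covers adaptive stepsizes and all weighted averages of iterates. It also covers the other common way of minibatching, which averages the proxes of individual losses, with any batch size.

The second bound applies to every algorithm, that is, to every randomized map from $n$ fully observed losses to a point $\hat x$. It uses standard two-point constructions, as in \citet{srebro2010} and \citet{woodworth2021}; we include the proof for completeness.

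\begin{theorem}\label{thm:lower}
Fix $n\ge1$ and an algorithm. For each item below, there is a one-dimensional quadratic problem with $|x_0-x_*|\le R$ that satisfies the stated assumptions and inequality.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{as:cvx}--\ref{as:var}: $\E[f(\hat x)]-f(x_*)\ge\frac18\max\{\delta R^2/n,\ \sigma_*R/\sqrt n\}$.
\item[(b)] Under Assumptions~\ref{as:cvx}--\ref{as:sc}, with $\sigma_*=0$ and $\mu\le\delta$: $\E|\hat x-x_*|^2\ge(1-\mu/\delta)^nR^2$.
\item[(c)] Under Assumptions~\ref{as:cvx}--\ref{as:sc}: $\E[f(\hat x)]-f(x_*)\ge\min\{\mu R^2/4,\ \sigma_*^2/(16\mu n)\}$.
\item[(d)] Under the moment assumptions of Theorem~\ref{thm:moment}, with $\sigma_*=0$ and $\delta_q\ge2\mu$: $\E|\hat x-x_*|^2\ge(1-p)^nR^2$, where $p=2^{1/(q-1)}(\mu/\delta_q)^{q/(q-1)}$.
\end{enumerate}
\end{theorem}

Item (a) and Theorem~\ref{thm:main} show that the minimax sample complexity under Assumptions~\ref{as:cvx}--\ref{as:var} is
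\[
\Theta\left(1+\frac{\delta R^2}{\varepsilon}+\frac{\sigma_*^2R^2}{\varepsilon^2}\right).
\]
Items (b) and (c) show that Corollary~\ref{cor:restart} is optimal for $\delta\ge2\mu$ and $\varepsilon<\mu R^2/4$. The instance in (d) with $q=2$ satisfies Star Similarity with constant $\delta_2$. Some strengthening of that assumption is therefore necessary for a linear dependence on $\delta/\mu$.

\section{Conclusion}

For convex losses, almost sure Hessian similarity yields the same sample complexity as smoothness, with the variance measured only at the optimum. Minibatch SPPM attains this complexity, and almost all of its gain over single-sample SPPM comes from the second sample. Two questions remain open. We do not know whether the logarithm in Theorem~\ref{thm:cvx} is necessary for $m=2$. We also do not know whether extrapolation, which Theorem~\ref{thm:one} does not cover, can give the optimal rate when each loss is queried only once.

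\begin{thebibliography}{99}\small
\bibitem[Asi and Duchi(2019)]{asi2019} H.~Asi and J.~C. Duchi. Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity. \emph{SIAM J. Optim.}, 2019.
\bibitem[Asi et~al.(2020)]{asi2020} H.~Asi, K.~Chadha, G.~Cheng, and J.~C. Duchi. Minibatch stochastic approximate proximal point methods. \emph{NeurIPS}, 2020.
\bibitem[Bertsekas(2011)]{bertsekas2011} D.~P. Bertsekas. Incremental proximal methods for large scale convex optimization. \emph{Math. Program.}, 2011.
\bibitem[Bousquet and Elisseeff(2002)]{bousquet2002} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2002.
\bibitem[Cesari and Colomboni(2026)]{cesari2026} T.~Cesari and R.~Colomboni. Optimal last-iterate learning rates for stochastic subgradient and proximal point methods with constant stepsizes. arXiv:2612.11644, 2026.
\bibitem[Dragomir et~al.(2021)]{dragomir2021} R.-A. Dragomir, M.~Even, and H.~Hendrikx. Fast stochastic Bregman gradient methods: Sharp analysis and variance reduction. \emph{ICML}, 2021. arXiv:2104.09813.
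\bibitem[Feldman et~al.(2020)]{feldman2020} V.~Feldman, T.~Koren, and K.~Talwar. Private stochastic convex optimization: Optimal rates in linear time. \emph{STOC}, 2020.
\bibitem[Garrigos and Gower(2023)]{garrigos2023} G.~Garrigos and R.~M. Gower. Handbook of convergence theorems for (stochastic) gradient methods. arXiv:2301.11235, 2023.
\bibitem[Khaled and Jin(2023)]{khaled2023} A.~Khaled and C.~Jin. Faster federated optimization under second-order similarity. \emph{ICLR}, 2023.
\bibitem[Kovalev et~al.(2022)]{kovalev2022} D.~Kovalev, A.~Beznosikov, E.~Borodich, A.~Gasnikov, and G.~Scutari. Optimal gradient sliding and its application to optimal distributed optimization under similarity. \emph{NeurIPS}, 2022.
\bibitem[Lei and Ying(2020)]{lei2020} Y.~Lei and Y.~Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. \emph{ICML}, 2020.
\bibitem[Lin et~al.(2023)]{lin2023} D.~Lin, Y.~Han, H.~Ye, and Z.~Zhang. Stochastic distributed optimization under average second-order similarity: Algorithms and analysis. arXiv:2304.07504, 2023.
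\bibitem[Needell et~al.(2016)]{needell2016} D.~Needell, N.~Srebro, and R.~Ward. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. \emph{Math. Program.}, 2016.
\bibitem[Novoselov et~al.(2026)]{novoselov2026} K.~Novoselov, Y.~Dorn, D.~Dvinskikh, and A.~Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.
\bibitem[Richt\'arik et~al.(2024)]{richtarik2024} P.~Richt\'arik, A.~Sadiev, and Y.~Demidovich. A unified theory of stochastic proximal point methods without smoothness. arXiv:2405.15941, 2024.
\bibitem[Shamir et~al.(2014)]{shamir2014} O.~Shamir, N.~Srebro, and T.~Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. \emph{ICML}, 2014.
\bibitem[Solodov and Svaiter(1999)]{solodov1999} M.~V. Solodov and B.~F. Svaiter. A hybrid approximate extragradient--proximal point algorithm using the enlargement of a maximal monotone operator. \emph{Set-Valued Anal.}, 1999.
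\bibitem[Srebro et~al.(2010)]{srebro2010} N.~Srebro, K.~Sridharan, and A.~Tewari. Smoothness, low noise and fast rates. \emph{NIPS}, 2010.
\bibitem[Tovmasyan et~al.(2025)]{tovmasyan2025} Z.~Tovmasyan, G.~Malinovsky, L.~Condat, and P.~Richt\'arik. Revisiting stochastic proximal point methods: Generalized smoothness and similarity. arXiv:2502.03401, 2025.
\bibitem[Tovmasyan et~al.(2026)]{tovmasyan2026} Z.~Tovmasyan, S.~Hanzely, E.~Shulgin, P.~Richt\'arik, and S.~U. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.
\bibitem[Tseng(2000)]{tseng2000} P.~Tseng. A modified forward-backward splitting method for maximal monotone mappings. \emph{SIAM J. Control Optim.}, 2000.
\bibitem[Vaidyan et~al.(2026)]{vaidyan2026} K.~K.~T. Vaidyan, M.~P. Friedlander, and A.~Alacaoglu. Convergence rate of the last iterate of stochastic proximal algorithms. arXiv:2602.05489, 2026.
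\bibitem[Wang et~al.(2017)]{wang2017} J.~Wang, W.~Wang, and N.~Srebro. Memory and communication efficient distributed stochastic optimization with minibatch prox. \emph{COLT}, 2017.
\bibitem[Woodworth and Srebro(2021)]{woodworth2021} B.~Woodworth and N.~Srebro. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. \emph{NeurIPS}, 2021.
\bibitem[Woodworth et~al.(2023)]{woodworth2023} B.~Woodworth, K.~Mishchenko, and F.~Bach. Two losses are better than one: Faster optimization using a cheaper proxy. \emph{ICML}, 2023.
\bibitem[Yuan and Li(2023)]{yuan2023} X.-T. Yuan and P.~Li. Sharper analysis for minibatch stochastic proximal point methods: Stability, smoothness, and deviation. \emph{JMLR}, 2023.
\end{thebibliography}

\newpage
\appendix
{\noindent\huge\textbf{Appendix}}

\section{Fundamental Lemmas}\label{app:lemmas}

In all upper bound proofs, we translate the space so that $x_*=0$. Put
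\[
b_\xi:=\nabla r_\xi(0),\qquad e_\xi(x):=r_\xi(x)-r_\xi(0)-\langle b_\xi,x\rangle .
\]
Then $g_\xi=g+e_\xi$ and $|e_\xi(x)|\le\frac\delta2\|x\|^2$. Taking expectations gives $|\langle\E b_\xi,x\rangle|\le\frac\delta2\|x\|^2$ for all $x$. Hence $\E b_\xi=0$ and $\E e_\xi(x)=0$.

Since $g_\xi$ is convex, $g_\xi(0)=0$ and $g\ge0$, we have, for $t\in(0,1]$,
\[
g_\xi(x)\ge g_\xi(tx)/t\ge-\tfrac{\delta t}{2}\|x\|^2 .
\]
Letting $t\to0$ shows that $g_\xi\ge0$. These arguments also apply when $\delta$ is replaced by an integrable $\delta_\xi$.

For a function $\psi$ and $\lambda\ge1$, write $\psi^\lambda(x):=\lambda\psi(x/\lambda)$ for its perspective.

\begin{lemma}\label{lem:persp}
Let $1\le\lambda\le\lambda'$.
\begin{enumerate}
\item[(i)] If $\psi$ is convex and $\psi(0)=0$, then $(x,\lambda)\mapsto\psi^\lambda(x)$ is jointly convex and $\psi^{\lambda'}\le\psi^\lambda\le\psi$.
\item[(ii)] The gradient of $e_\xi^\lambda$ is $(\delta/\lambda)$-Lipschitz, and
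\[
|e_\xi^\lambda(x)|\le\frac{\delta}{2\lambda}\|x\|^2,\qquad
|e_\xi(x)-e_\xi^\lambda(x)|\le\frac\delta2\Big(1-\frac1\lambda\Big)\|x\|^2 .
\]
\item[(iii)] Under Assumption~\ref{as:sc}, $g^\lambda(x)\ge g^{\lambda'}(x)+\frac\mu2\big(\frac1\lambda-\frac1{\lambda'}\big)\|x\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Joint convexity of the perspective is standard. Monotonicity follows from $\psi(tz)\le t\psi(z)$ for $t\in(0,1]$. The first two claims in (ii) follow by rescaling. The last one follows from (i) applied to the convex functions $\frac\delta2\|\cdot\|^2\pm e_\xi$. For (iii), apply (i) to $g-\frac\mu2\|\cdot\|^2$.
\end{proof}

Now let $m\ge2$ and let $u$ be as in Theorem~\ref{thm:gen}. Abbreviate $g_j:=g_{\xi_j}$ and $e_j:=e_{\xi_j}$. Relabel the samples so that $\underline A:=\E g_1(u)\le A$, and consider the Doob martingale
\[
U_j:=\E[u\mid\xi_1,\dots,\xi_j],\qquad j=1,\dots,m .
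\]
Orthogonality of its increments gives
\begin{equation}\label{eq:increments}
\sum_{j=2}^m\E\|U_j-U_{j-1}\|^2\le V .
\end{equation}
Define the in-sample and out-of-sample profiles
\[
\In(\lambda):=\frac1{m-1}\sum_{j=2}^m\E\,g_j^\lambda(U_j),\qquad
\Out(\lambda):=\frac1{m-1}\sum_{j=2}^m\E\,g^\lambda(U_{j-1}).
\]
By the conditional Jensen inequality, $\E g_i(U_j)\le\E g_i(u)$ for $i\le j$. In particular, $\E g_1(U_j)<\infty$ for all $j$. Since $|e_\xi|\le\frac\delta2\|\cdot\|^2$ and $u$ is square-integrable, all expectations below are finite. Both profiles are nonnegative and nonincreasing, and
\begin{equation}\label{eq:in}
\In(1)\le\frac{mA-\underline A}{m-1}.
\end{equation}

The next lemma is the key step. It bounds an increment of the out-of-sample profile by an increment of the in-sample profile.

\begin{lemma}\label{lem:transfer}
Let $1\le\lambda_-<\lambda<\lambda_+$ and $\rho:=\frac{\lambda_+-\lambda}{\lambda-\lambda_-}$. Then
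\[
\Out(\lambda)-\Out(\lambda_+)\le\rho\big(\In(\lambda_-)-\In(\lambda)\big)+\frac{\rho\underline A+\delta V/\lambda}{m-1}.
\]
\end{lemma}
\begin{proof}
Let $a:=\rho/(1+\rho)$ and $c:=1/(1+\rho)$, so that $a+c=1$ and $\lambda=a\lambda_-+c\lambda_+$. Fix $j\ge2$, put $Z:=aU_j+cU_{j-1}$, and define
\[
\mathcal J(\psi):=a\psi(U_j)+c\psi(U_{j-1})-\psi(Z).
\]
Joint convexity gives
\[
g_j^\lambda(Z)\le a\,g_j^{\lambda_-}(U_j)+c\,g_j^{\lambda_+}(U_{j-1}).
\]
Substitute $g_j^\lambda(Z)=ag_j^\lambda(U_j)+cg_j^\lambda(U_{j-1})-\mathcal J(g_j^\lambda)$ and divide by $c$:
\begin{equation}\label{eq:pointwise}
g_j^\lambda(U_{j-1})-g_j^{\lambda_+}(U_{j-1})
\le\rho\big(g_j^{\lambda_-}(U_j)-g_j^\lambda(U_j)\big)+\frac{\mathcal J(g_j^\lambda)}{c}.
\end{equation}

We bound the last term using the first sample. We have $g_j^\lambda=g_1^\lambda+(e_j^\lambda-e_1^\lambda)$, and the function in parentheses has a $(2\delta/\lambda)$-Lipschitz gradient. Hence
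\[
\mathcal J(g_j^\lambda)\le\mathcal J(g_1^\lambda)+\frac{ac\,\delta}{\lambda}\|U_j-U_{j-1}\|^2 .
\]
Condition on $\xi_1,\dots,\xi_{j-1}$. Since $j\ge2$, this fixes $g_1$, and $Z$ has conditional mean $U_{j-1}$. Thus $\E g_1^\lambda(Z)\ge\E g_1^\lambda(U_{j-1})$, and
\[
\frac{\E\,\mathcal J(g_j^\lambda)}{c}\le\rho\big(\E g_1^\lambda(U_j)-\E g_1^\lambda(U_{j-1})\big)+\frac\delta\lambda\E\|U_j-U_{j-1}\|^2 .
\]
Sum over $j=2,\dots,m$. The first terms telescope to at most $\rho\,\E g_1^\lambda(u)\le\rho\underline A$, because $g_1^\lambda\ge0$. The second terms sum to at most $\delta V/\lambda$ by \eqref{eq:increments}.

Finally, $\xi_j$ is independent of $U_{j-1}$, so the left-hand side of \eqref{eq:pointwise} has expectation $\E g^\lambda(U_{j-1})-\E g^{\lambda_+}(U_{j-1})$. Averaging \eqref{eq:pointwise} over $j$ proves the lemma.
\end{proof}

We now chain this estimate over a geometric sequence of scales.

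\begin{lemma}\label{lem:chain}
Let $\rho>1$, $\tau>0$, and let $N\ge1$ be an integer. Put $\lambda_i:=1+\tau\rho^{i-1}$ for $i\ge0$, and
\[
Q:=\rho\Big(1+\frac N{m-1}\Big)A+\frac{\delta V}{m-1}\sum_{i=1}^N\frac1{\lambda_i}+\frac{\delta\,\E\|u\|^2}{2\lambda_N}.
\]
Then
\begin{align}
g\big(y/(1+\tau)\big)&\le Q,\label{eq:ghost}\\
\E\,g(u)&\le Q+A+\frac{\delta V}{2}+\frac{\delta\tau}{2}\E\|u\|^2 .\label{eq:actual}
\end{align}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:transfer} to $(\lambda_{i-1},\lambda_i,\lambda_{i+1})$, whose ratio of increments is $\rho$, and sum over $i=1,\dots,N$:
\[
\Out(\lambda_1)\le\Out(\lambda_{N+1})-\rho\,\In(\lambda_N)+\rho\,\In(\lambda_0)
+\frac{\rho N\underline A}{m-1}+\frac{\delta V}{m-1}\sum_{i=1}^N\frac1{\lambda_i}.
\]
For every $\lambda\ge1$, Jensen's inequality and Lemma~\ref{lem:persp}(ii) give
\[
\E g^\lambda(U_{j-1})\le\E g^\lambda(U_j)\le\E g_j^\lambda(U_j)+\frac{\delta}{2\lambda}\E\|u\|^2 .
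\]
Since $\Out$ is nonincreasing, $\In\ge0$ and $\rho>1$, it follows that
\[
\Out(\lambda_{N+1})-\rho\,\In(\lambda_N)\le\frac{\delta\,\E\|u\|^2}{2\lambda_N}.
\]
By \eqref{eq:in} and $\underline A\le A$,
\[
\In(\lambda_0)+\frac{N\underline A}{m-1}\le\frac{mA+(N-1)\underline A}{m-1}\le\Big(1+\frac N{m-1}\Big)A .
\]
Therefore $\Out(\lambda)\le Q$ for $\lambda:=\lambda_1=1+\tau$. Jensen's inequality and $g\ge0$ give $g(y/\lambda)\le g^\lambda(y)\le\Out(\lambda)$, which is \eqref{eq:ghost}.

For \eqref{eq:actual}, fix $j\ge2$. We have
\begin{align*}
\E g(u)=\underline A-\E e_1(u)
&\le A-\E e_1^\lambda(u)+\tfrac{\delta\tau}{2}\E\|u\|^2\\
&\le A-\E e_1^\lambda(U_{j-1})+\tfrac{\delta V}{2}+\tfrac{\delta\tau}{2}\E\|u\|^2 .
\end{align*}
The first inequality uses Lemma~\ref{lem:persp}(ii). For the second, expand the smooth function $e_1^\lambda$ at $U_{j-1}$. The linear term has zero mean given $\xi_1,\dots,\xi_{j-1}$, and $\E\|u-U_{j-1}\|^2\le V$.

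On $\operatorname{dom}f$, we have $-e_1^\lambda=g^\lambda-g_1^\lambda\le g^\lambda$. Average over $j$ and use $\Out(\lambda)\le Q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}

Take $\rho=2$, $\tau=2^{-M}$ and $N=2M+1$ in \eqref{eq:actual}. Then $\lambda_N\ge2^M$, $\sum_{i\le N}1/\lambda_i\le N$ and $N/(m-1)\le6M/m$. Hence
\[
\E g(u)\le\Big(3+\frac{12M}{m}\Big)A+\Big(\frac12+\frac{6M}{m}\Big)\delta V+2^{-M}\delta\,\E\|u\|^2,
\]
which implies \eqref{eq:gen}.

For \eqref{eq:gensc}, one scale suffices. Apply Lemma~\ref{lem:transfer} to the triple $(1,2,3)$ and use \eqref{eq:in}:
\[
\Out(2)-\Out(3)\le\frac{mA+\delta V/2}{m-1}\le2A+\frac{\delta V}{m}.
\]
By Lemma~\ref{lem:persp}(iii) and $\E\|U_{j-1}\|^2\ge\|y\|^2$, the left-hand side is at least $\mu\|y\|^2/12$.\qed

\subsection{Proof of Lemma~\ref{lem:step}}

Drop the index $k$ and write $x^+=x-\gamma v$. By \eqref{eq:criterion}, $\|x^+-u\|\le\frac12\|x-u\|$. Using $v\in\partial f_S(u)$,
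\begin{align*}
\|x^+-z\|^2-\|x-z\|^2&=\|x^+-u\|^2-\|x-u\|^2-2\gamma\langle v,u-z\rangle\\
&\le-\tfrac34\|x-u\|^2-2\gamma\big(f_S(u)-f_S(z)\big).
\end{align*}
Now $f_S(u)-f_S(z)=g_S(u)-g_S(z)+\langle b_S,u-z\rangle$. By Young's inequality,
\[
-2\gamma\langle b_S,u-z\rangle\le-2\gamma\langle b_S,x-z\rangle+\tfrac14\|x-u\|^2+4\gamma^2\|b_S\|^2 .
\]
Consequently,
\[
\|x^+-z\|^2+2\gamma g_S(u)+\tfrac12\|x-u\|^2
\le\|x-z\|^2+2\gamma g_S(z)-2\gamma\langle b_S,x-z\rangle+4\gamma^2\|b_S\|^2 .
\]
The terms on the left are nonnegative, and the right-hand side is conditionally integrable. Thus $A_k$ and $W_k$ are finite, which justifies applying Theorem~\ref{thm:gen} and Lemma~\ref{lem:chain} to $u_k$ conditionally on the history. Taking $\E_k$, with $\E_kb_S=0$ and $\E_k\|b_S\|^2\le\sigma_*^2/m$, proves \eqref{eq:step}.\qed

\section{Proof of Theorems~\ref{thm:sc} and~\ref{thm:moment}}

\subsection{Proof of Theorem~\ref{thm:sc}}

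Both $V_k$ and $\|x_k-y_k\|^2$ are at most $W_k$. Hence \eqref{eq:gensc} gives
\begin{equation}\label{eq:errorbound}
\|x_k\|^2\le2\|y_k\|^2+2W_k\le\frac{48}{\mu}A_k+\Big(2+\frac{24\delta}{m\mu}\Big)W_k .
\end{equation}
The right-hand side is at most $K(2\gamma A_k+W_k/2)$. Lemma~\ref{lem:step} with $z=0$ now yields
\[
\E_k\|x_{k+1}\|^2\le\Big(1-\frac1K\Big)\|x_k\|^2+\frac{4\gamma^2\sigma_*^2}{m}.
\]
Take expectations and sum the geometric series.\qed

\subsection{Proof of Theorem~\ref{thm:moment}}

Call $\xi$ \emph{regular} if $\delta_\xi\le\Delta$. Since $\Delta\ge\mu$, a sample is regular with probability $\pi\ge3/4$. Because $\E e_\xi=0$, the function
\[
e':=\E[e_\xi\mid\xi\text{ regular}]=-\frac1\pi\E\big[e_\xi\mathbf 1\{\delta_\xi>\Delta\}\big]
\]
has a $(\mu/3)$-Lipschitz gradient, which vanishes at $0$.

Consider the losses $g_\xi$ under the law of a regular sample. Their mean is $g+e'$. They satisfy Assumptions~\ref{as:cvx}--\ref{as:sc} with minimizer $0$, zero variance at $0$, strong convexity constant $2\mu/3$, and similarity constant $\Delta+\mu/3\le4\Delta/3$. They are already centered.

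Condition on both samples of $S_k$ being regular. This event has probability at least $1/2$, and the two samples remain independent. Since the integrands are nonnegative, the conditional versions of $A_k$ and $W_k$ are at most $2A_k$ and $2W_k$. Applying \eqref{eq:errorbound} under the conditional law gives
\[
\|x_k\|^2\le\frac{144}{\mu}A_k+\Big(4+\frac{48\Delta}{\mu}\Big)W_k\le K\Big(2\gamma A_k+\frac{W_k}2\Big).
\]
The proof of Lemma~\ref{lem:step} does not use the value of $\delta$, so we conclude as in Theorem~\ref{thm:sc}. The last claim follows from $\E[\delta_\xi\mathbf 1\{\delta_\xi>\Delta\}]\le\delta_q^q/\Delta^{q-1}$.\qed

\section{Proof of Theorems~\ref{thm:cvx} and~\ref{thm:main}}

\subsection{Proof of Theorem~\ref{thm:cvx}}

Let $\Gamma:=R^2+4T\gamma^2\sigma_*^2/m$. Summing \eqref{eq:step} with $z=0$ gives
\[
\sum_{k<T}\E\Big[2\gamma A_k+\frac{W_k}2\Big]\le\Gamma,
\qquad
\E\|x_{k+1}\|^2+\frac{\E W_k}{2}\le\Gamma\quad(k<T).
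\]
By \eqref{eq:criterion}, $\E\|u_k\|^2\le2\E\|x_{k+1}\|^2+\E W_k/2\le2\Gamma$. Moreover,
\[
A_k+\frac{\delta V_k}2\le\max\Big\{\frac1{2\gamma},\delta\Big\}\Big(2\gamma A_k+\frac{W_k}2\Big).
\]
Apply \eqref{eq:gen} to each $u_k$, average over $k$, and use convexity of $g$ and $2^{-M}\le1/(2T)$:
\[
\E g(\bar u)\le\Big(3+\frac{12M}{m}\Big)\max\Big\{\frac1{2\gamma},\delta\Big\}\frac\Gamma T+\frac{\delta\Gamma}{T}.
\]
This proves the first claim. For the stated stepsize, $\Gamma\le2R^2$ and $\delta\le\frac1{2\gamma}\le\delta+\frac{\sigma_*\sqrt T}{R\sqrt m}$, which gives the second.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Parameters.}
Write $\alpha_\ell:=2^{-\ell}$. Each $T_\ell$ is an integer with $T_\ell\ge2^J\ge1/\alpha_\ell$, and
\begin{equation}\label{eq:params}
\eta\delta\le1,\qquad\eta\sigma_*^2\le\varepsilon,\qquad
\frac{\gamma_\ell}{m}=\alpha_\ell^3\eta,\qquad
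\gamma_\ell T_\ell=\frac{\alpha_\ell^4R^2}{\varepsilon}.
\end{equation}
The algorithm uses $\sum_\ell mT_\ell\le n$ samples. Since $32^J\le(2\log_2\kappa)^5=\mathcal O(\kappa)$, we have $n=\mathcal O(\kappa+\sigma_*^2R^2/\varepsilon^2)$, as claimed.

By \eqref{eq:step} with $z=0$, a step of phase $\ell$ increases the expected squared norm by at most $4\gamma_\ell^2\sigma_*^2/m$. By \eqref{eq:params}, these increases total at most $4R^2\sum_\ell\alpha_\ell^7\le R^2$. Averaging preserves an upper bound on the expected squared norm. Hence every iterate $u_k=x_{k+1}$ of every phase satisfies
\begin{equation}\label{eq:bounded}
\E\|u_k\|^2\le2R^2 .
\end{equation}

\paragraph{Comparison points.}
Let $\bar y_\ell$ be the average of the conditional means $y_k$ over phase $\ell$. Define
\[
z_0:=0,\qquad z_\ell:=\frac{\bar y_\ell}{1+\alpha_\ell^3}.
\]
The point $z_{\ell-1}$ is determined by the history at the start of phase $\ell$. Let $\bar A_\ell$ and $\bar V_\ell$ be the averages of $\E A_k$ and $\E V_k$ over that phase. Summing \eqref{eq:step} with $z=z_{\ell-1}$ gives
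\begin{equation}\label{eq:B}
\bar A_\ell+\frac{\bar V_\ell}{4\gamma_\ell}\le B_\ell
:=\E g(z_{\ell-1})+\frac{\E\|w_{\ell-1}-z_{\ell-1}\|^2}{2\gamma_\ell T_\ell}+2\alpha_\ell^3\varepsilon .
\end{equation}
By \eqref{eq:params}, $B_1\le9\varepsilon$. We show that, for $\ell<J$,
\begin{equation}\label{eq:recursion}
B_{\ell+1}\le(1+83\alpha_\ell)B_\ell+18\alpha_\ell\varepsilon .
\end{equation}
Fix such an $\ell$ and write $\alpha=\alpha_\ell\le\frac12$.

\paragraph{The objective at $z_\ell$.}
We use Lemma~\ref{lem:chain} with $\rho=1+\alpha$, $\tau=\alpha^3$, and the least $N$ such that $\tau\rho^{N-1}\ge\kappa/\alpha$. Since $\log_2(1+\alpha)\ge\alpha$,
\[
N\le2+\frac{\log_2\kappa+4\ell}{\alpha}\le\frac{6\cdot2^J}{\alpha},
\qquad\text{so}\qquad
\frac N{m-1}\le\frac{12\cdot4^{-J}}{\alpha}\le12\alpha .
\]
At most $1+3\ell/\alpha$ indices $i\ge1$ satisfy $\tau\rho^{i-1}<1$. The terms $1/\lambda_i$ for the other indices are dominated by a geometric series with sum $1+1/\alpha$. Using $\ell\le1/\alpha$,
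\[
\sum_{i=1}^N\frac1{\lambda_i}\le2+\frac{3\ell+1}{\alpha}\le\frac4{\alpha^2}.
\]
This bound does not depend on $\kappa$, which is why no logarithm appears in the final result.

Apply \eqref{eq:ghost} to each step of the phase and average. By convexity of $g$, \eqref{eq:bounded} and \eqref{eq:B},
\begin{align}
\E g(z_\ell)&\le(1+\alpha)(1+12\alpha)B_\ell+\frac{2\delta}{m}\cdot4\gamma_\ell B_\ell\cdot\frac4{\alpha^2}+\frac{\alpha\delta R^2}{\kappa}\notag\\
&\le(1+51\alpha)B_\ell+\alpha\varepsilon .\label{eq:value}
\end{align}
The second line uses $(1+\alpha)(1+12\alpha)\le1+19\alpha$ and $\delta\gamma_\ell/m\le\alpha^3$.

\paragraph{The distance to $z_\ell$.}
The difference $w_\ell-\bar y_\ell$ is the average of the martingale differences $u_k-y_k$. Therefore
\[
\E\|w_\ell-\bar y_\ell\|^2=\frac{\bar V_\ell}{T_\ell}\le\frac{4\gamma_\ell B_\ell}{T_\ell}.
\]
By \eqref{eq:bounded}, $\E\|\bar y_\ell-z_\ell\|^2\le2\alpha^6R^2$. Hence
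\[
\E\|w_\ell-z_\ell\|^2\le\frac{8\gamma_\ell B_\ell}{T_\ell}+4\alpha^6R^2 .
\]
Divide by $2\gamma_{\ell+1}T_{\ell+1}=\gamma_\ell T_\ell/8=\alpha^4R^2/(8\varepsilon)$ and use $T_\ell\ge1/\alpha$:
\begin{equation}\label{eq:distance}
\frac{\E\|w_\ell-z_\ell\|^2}{2\gamma_{\ell+1}T_{\ell+1}}
\le\frac{64B_\ell}{T_\ell^2}+32\alpha^2\varepsilon\le32\alpha B_\ell+16\alpha\varepsilon .
\end{equation}
Adding \eqref{eq:value}, \eqref{eq:distance} and $2\alpha_{\ell+1}^3\varepsilon\le\alpha\varepsilon$ proves \eqref{eq:recursion}. Since $\sum_\ell\alpha_\ell\le1$,
\[
B_J\le C_0\varepsilon,\qquad C_0:=27\prod_{\ell\ge1}(1+83\cdot2^{-\ell})<\infty .
\]

\paragraph{The last phase.}
Apply \eqref{eq:gen} to each step of phase $J$ with $M=2^J$. Then $12M/m\le3$ and $2^{-M}\le1/\kappa$. Also $\gamma_J=\eta$, so $\delta\gamma_J\le1$. By convexity, \eqref{eq:bounded} and \eqref{eq:B},
\[
\E g(w_J)\le6\Big(\bar A_J+\frac{\delta\bar V_J}2\Big)+\frac{2\delta R^2}{\kappa}
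\le6(1+2\delta\gamma_J)B_J+2\varepsilon\le(18C_0+2)\varepsilon .
\]
This completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:restart}}

For $t\ge0$, put $R_t^2:=2^{-t}R^2$ and $\varepsilon_t:=\mu R_t^2/4$. In run $t$, start from the previous output and use fresh samples, the radius $R_t$ and the accuracy parameter $\varepsilon_t/C$. By induction, Theorem~\ref{thm:main} gives expected objective error at most $\varepsilon_t$, and strong convexity then gives expected squared distance at most $2\varepsilon_t/\mu=R_{t+1}^2$.

Run $t$ uses $\mathcal O(1+\delta/\mu+\sigma_*^2/(\mu\varepsilon_t))$ samples. Stop at the first $t$ with $\varepsilon_t\le\varepsilon$ and sum these costs.\qed

\section{Proof of Theorems~\ref{thm:one} and~\ref{thm:lower}}

\subsection{Proof of Theorem~\ref{thm:one}}

Let $\mathcal W:=\{(s,t):|t|\le\theta s\}$. The point $\prox_{\gamma f_\pm}(s,t)$ lies on the segment from $(s,t)$ to its projection onto the line $\{f_\pm=0\}$. This projection is
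\[
\frac{s\mp\theta t}{1+\theta^2}\,(1,\mp\theta).
\]
If $(s,t)\in\mathcal W$, its first coordinate is at least $\frac{1-\theta^2}{1+\theta^2}s\ge(1-2\theta^2)s\ge0$, so it belongs to $\mathcal W$. By convexity and induction,
\[
\mathcal C_k\subseteq\big\{(s,t)\in\mathcal W:\ s\ge(1-2\theta^2)^kR\big\}.
\]
This proves (a). For (b), we have $(1-\frac1{2k})^k\ge\frac12$, and therefore
\[
f(s,t)\ge\frac{\delta\theta}{2}s^2\ge\frac{\delta R^2}{16\sqrt k}.
\]
Since $f(x_*)=0$, the claim follows.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $x_0=0$ and two problems with objectives $\frac\mu2(x\mp a)^2$, up to an additive constant, where $0\le a\le R$. Let $\mathrm{TV}$ be the total variation distance between the two laws of the observed losses. Since $(x-a)^2+(x+a)^2\ge2a^2$, at least one of the problems satisfies
\begin{equation}\label{eq:lecam}
\E|\hat x-x_*|^2\ge(1-\mathrm{TV})a^2,\qquad
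\E[f(\hat x)]-f(x_*)\ge\frac\mu2(1-\mathrm{TV})a^2 .
\end{equation}

\paragraph{Rare curvature.}
Let $a=R$. Let $f_\xi(x)=\frac\mu{2p}(x\mp R)^2$ with probability $p$, and $f_\xi=0$ otherwise. Then $\sigma_*=0$ and $1-\mathrm{TV}\ge(1-p)^n$. The similarity constant $\delta_\xi$ is at most $\mu/p$ in the first case and equals $\mu$ in the second. Hence
\[
\delta_\xi\le\mu/p,\qquad\E[\delta_\xi^q]\le2\mu^qp^{1-q}.
\]
The choice $p=\mu/\delta$ proves (b), and the value of $p$ stated in (d) proves (d). The choice $p=1/(2n)$ and $\mu=\delta p$ gives the term $\delta R^2/(8n)$ in (a).

\paragraph{Gaussian noise.}
Let $f_\xi(x)=\frac\mu2(x-\xi)^2$ with $\xi\sim\mathcal N(\pm a,\sigma_*^2/\mu^2)$. Then $r_\xi$ is affine, so Assumption~\ref{as:sim} holds for every $\delta\ge0$, and the variance at the optimum is $\sigma_*^2$. Pinsker's inequality gives $\mathrm{TV}\le\sqrt n\,a\mu/\sigma_*$.

Whenever $a\mu\le\sigma_*/(2\sqrt n)$, inequality \eqref{eq:lecam} thus bounds the objective error below by $\mu a^2/4$. Taking $a=R$ and $\mu=\sigma_*/(2R\sqrt n)$ gives the other term in (a). Taking $a=\min\{R,\sigma_*/(2\mu\sqrt n)\}$ gives (c).\qed

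\end{document}
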